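# How Far Above Threshold Is the Endemic State Unique? Risk-Averse SIS Epidemics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network actSIS model of Bizyaeva et al., populations cut their contacts in response to infection observed over a communication network. A stable endemic equilibrium (EE) appears as the reproduction number $R$ crosses $1$. We determine the range of $R-1$ in which the EE must remain unique, in the worst case over connected undirected contact and communication graphs on at most $N$ identical populations, as $N\to\infty$. For the model's saturating strategy with steepness $\nu>1$, this range has exact order $N^{-\nu/(3(\nu-1))}$, and exact order $N^{-1/3}$ if the communication graph is regular. These lower bounds come with global stability, and the upper bounds with explicit networks that have two stable EEs. For a general risk aversion strategy $\alpha$, suppose that the communication degrees of neighbors differ by at most a fixed factor $\sigma$. We find an explicit constant $\Lambda(\sigma)$ such that the range is at least of order $N^{-1/3}$ if $|\alpha'(0)|\Lambda(\sigma)<1$, and equals $N^{-(1+o(1))N}$ if $|\alpha'(0)|\Lambda(\sigma)>1$.

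## I. Introduction

The network SIS model has a unique, globally attracting EE for every $R>1$ [1]. Uniqueness survives when each population lowers its contact rate linearly in its own infection level [2]. Less is known when populations react to one another. Paarporn et al. [3] proved that an endemic state exists in a discrete-time model with a separate information network, and observed its stability numerically. The opinion-driven model of [4] is bistable in a single population and was explored on networks by simulation.

Bizyaeva, Ordorica Arango, Zhou, Levin and Leonard [5] introduced the network actSIS model, building on [6]. They proved that for risk averters a locally stable EE bifurcates at $R=1$, and noted that the communication graph has little influence near this point. For regular graphs they showed that the EE can lose stability at larger $R$. Their bifurcation theorem [5, Thm. IV.2] does not say how large the neighborhood of $R=1$ is, and we know of no later estimate.

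This paper determines how far that theorem can be extended uniformly over networks. Let $W(N,\sigma)$ be the largest range of $R-1$ in which the EE is unique on all connected undirected networks with at most $N$ nodes, where the communication degrees of neighbors differ by a factor of at most $\sigma$.

We make three contributions. First, we prove a global stability criterion for arbitrary connected undirected graphs, based on an $\ell^3$ inequality with an explicit constant $\Lambda(\sigma)$. Second, we show that this constant marks a sharp transition. For a fixed strategy $\alpha$ and fixed $\sigma$, the window $W(N,\sigma)$ is at least of order $N^{-1/3}$ if $|\alpha'(0)|\Lambda(\sigma)<1$, and it is $N^{-(1+o(1))N}$ if $|\alpha'(0)|\Lambda(\sigma)>1$. Third, for the saturating strategy simulated in [5], we prove that for large $N$
$$W(N,\sigma)=\Theta\big(N^{-1/3}\sigma^{-1/(3(\nu-1))}\big)\quad\text{uniformly in }1\le\sigma\le N.$$

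Several ideas are borrowed. Trapping solutions between their upper and lower limits is the small-gain method for monotone systems with negative feedback [7]. Lemma IV.2(1) is a discrete Picone inequality of the kind used in [8]. The near-threshold expansion of the SIS equilibrium, which involves the $\ell^3$ norm of the Perron vector, appears in [9], [10]. Joining two dense graphs by a long path is the double kite construction [11]. Double kites minimize the adjacency spectral gap for large $N$, with a gap of at most $N^{-(1-o(1))N}$ [12].

## II. Background

### A. Notation and preliminaries

Products, quotients, powers and scalar functions of vectors are taken entrywise, and $\sum x$ is the sum of the entries of $x$. The relations $\succeq$ and $\succ$ are entrywise. We write $\rho$ for the spectral radius, $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix, and $J$ for an all-ones matrix. Graphs are simple and undirected, and are identified with their adjacency matrices.

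We use two standard matrix facts [13] and the fluctuation lemma [14].

- **(P1)** The largest real part of an eigenvalue of a real matrix does not decrease when the off-diagonal entries are replaced by their absolute values. For the resulting Metzler matrix, it is an eigenvalue with a nonnegative eigenvector.
- **(P2)** Let $M$ be symmetric with nonpositive off-diagonal entries. If $My\succeq\eta y$ for some $y\succ0$ and $\eta\in\mathbb R$, then $\lambda_{\min}(M)\ge\eta$. If $\lambda_{\min}(M)>0$, then $M^{-1}\succeq0$.
- **(P3)** A bounded $C^1$ function $f$ on $[0,\infty)$ admits times $t_k\to\infty$ with $f(t_k)\to\limsup f$ and $f'(t_k)\to0$. The same holds for $\liminf f$.

### B. Network SIS model

For a connected graph $A$ on $N$ nodes and a vector of rates $c\succ0$, consider
$$\dot p=c\,(1-p)\,Ap-p,\qquad p\in[0,1]^N. \tag{1}$$
If $\rho(\operatorname{diag}(c)A)\le1$, all solutions tend to $0$. Otherwise all nonzero solutions tend to a unique equilibrium in $(0,1)^N$ [1]. The system is cooperative, so the comparison principle applies [15].

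## III. Network actSIS Model and Its Uniqueness Window

A *network* is a pair of connected graphs on the same set of at least two nodes: a contact graph $A$, and a communication graph $\hat A$ with degrees $\hat d_j$. Its *imbalance* is the largest ratio $\hat d_j/\hat d_k$ over neighbors $j,k$ in $\hat A$. Imbalance $1$ means that $\hat A$ is regular. Put $Q=\operatorname{diag}(\hat d)^{-1}\hat A$.

All populations share a transmission rate $\bar\beta$, a recovery rate $\delta$, a perception time $\tau_s$ and a strategy $\alpha$. With time measured in units of $1/\delta$, the model of [5] is
$$\dot p=b\,\alpha(s)(1-p)\,Ap-p,\qquad \tau\dot s=-s+Qp, \tag{2}$$
where $b=\bar\beta/\delta$ and $\tau=\delta\tau_s$. The vectors $p$ and $s$ have entries in $[0,1]$ and are the true and perceived infection levels. The reproduction number is $R=b\rho(A)$.

Throughout, $\alpha:[0,1]\to[0,1]$ is $C^1$, nonincreasing and positive on $[0,1)$, with $\alpha(0)=1$. We write $r=1/\alpha$, so that $r\ge1$ and $r'(0)=|\alpha'(0)|$. The *saturating strategy* of [5], [6] is given by
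$$r(s)=1+\Big(\frac{(1-\mu)s}{\mu(1-s)}\Big)^{\nu},\qquad 0<\mu<1,\quad\nu>1. \tag{3}$$

An EE is an equilibrium with $p\ne0$. It satisfies $0\prec p\prec1$, $s=Qp$ and
$$bAp=\frac{r(Qp)}{1-p}\,p. \tag{4}$$

A network is *globally stable* at $R$ if it has an EE that, for every $\tau>0$, has a Hurwitz Jacobian and attracts all solutions with $p(0)\ne0$. It is *bistable* at $R$ if it has two EEs whose Jacobians are Hurwitz for every $\tau>0$.

The *uniqueness window* $W(N,\sigma)$ is the infimum of the values $R-1$ at which some network with at most $N$ nodes and imbalance at most $\sigma$ has two or more EEs. It is $\infty$ if there is no such value. Taking $\sigma=N$ places no restriction on the imbalance.

## IV. Theoretical Results for General Strategies

We begin with a bound on infection levels. The comparison in it is the continuous-time analogue of [3, Cor. 1].

**Lemma IV.1 (A priori bound).** *Consider a network with at most $N$ nodes. If $R\le1$, there is no EE. If $R>1$, let $u$ be the positive equilibrium of (1) with all rates equal to $b$. Then every solution of (2) has $\limsup p\preceq u$, and*
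$$\|u\|_\infty^3\le\|u\|_3^3\le\sum\frac{u^3}{1-u}\le(R-1)^3N. \tag{5}$$

*Proof.* Since $\alpha\le1$, the claims about (2) follow by comparison with (1). Next, $\sum u^2/(1-u)=b\,u^TAu\le R\sum u^2$. Subtract $\sum u^2$ and put $T=\sum u^3/(1-u)$. Hölder's inequality gives $T\le(R-1)\sum u^2\le(R-1)N^{1/3}T^{2/3}$. ∎

The communication graph enters our criterion through the constant
$$\Lambda(\sigma)=\max_{t>0}\frac{t+\sigma t^2}{1+\sigma t^3},\qquad\sigma\ge1. \tag{6}$$
Since $t+t^2\le1+t^3$, we have $\Lambda(1)=1$. Substituting $t=\sigma^{-1/3}t'$ gives $\Lambda(\sigma)\le\sigma^{1/3}$, and $\Lambda(\sigma)\sim(4\sigma)^{1/3}/3$ as $\sigma\to\infty$. For $\sigma>1$, the ratio in (6) has value $1$ and nonzero derivative at $t=1$, so $\Lambda(\sigma)>1$.

**Lemma IV.2 (Inequalities for the two graphs).**

1) *Let $q\succ0$, $x\succeq0$ and $t=x/q$. If $\psi$ is nondecreasing on $[0,\infty)$, then $\sum q\,\psi(t)\,(Ax-t\,Aq)\le0$.*

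2) *If the imbalance is at most $\sigma$ and $z\succeq0$, then $\sum z^2\,Qz\le\Lambda(\sigma)\sum z^3$.*

*Proof.* 1) By symmetry of $A$, the sum equals
$$-\tfrac12\sum_{j,k}a_{jk}q_jq_k\big(\psi(t_j)-\psi(t_k)\big)(t_j-t_k).$$

2) By continuity we may assume $z\succ0$. Write both sums as sums over the edges of $\hat A$. Consider an edge $\{j,k\}$ with $\kappa=\hat d_j/\hat d_k\in[1,\sigma]$, and put $t=z_k/z_j$. It contributes $(z_j^3/\hat d_j)(t+\kappa t^2)$ to $\sum z^2Qz$, and $(z_j^3/\hat d_j)(1+\kappa t^3)$ to $\sum z^3$. The inequality $t+\kappa t^2\le\Lambda(\sigma)(1+\kappa t^3)$ is affine in $\kappa$, and it holds at $\kappa=1$ and $\kappa=\sigma$. ∎

**Lemma IV.3 (Stability test).** *If the Jacobian at an EE $(p,s)$ is not Hurwitz for some $\tau>0$, then there is a nonzero $x\succeq0$ with*
$$\frac{r(s)}{(1-p)^2}\,x-bAx\preceq\frac{p\,r'(s)}{1-p}\,Qx. \tag{7}$$

*Proof.* Simplify the Jacobian using (4) and apply (P1). This gives $\lambda\ge0$ and a nonzero $(x,y)\succeq0$ with
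$$\frac{b(1-p)}{r(s)}Ax-\frac{x}{1-p}+\frac{p\,r'(s)}{r(s)}\,y=\lambda x,\qquad(1+\tau\lambda)y=Qx.$$
Hence $y\preceq Qx$ and $x\ne0$. Multiplying the first equation by $r(s)/(1-p)$ gives (7). ∎

**Theorem IV.4 (Global stability of the EE).** *Consider a network with imbalance at most $\sigma$ and $R>1$. Let $L$ be the maximum of $r'$ on $[0,\|u\|_\infty]$. If $L\Lambda(\sigma)\le1$, the network is globally stable.*

*Proof.* For any $x\succeq0$ and $0\preceq q\prec1$, Lemma IV.2(2) applied to $z=x/\sqrt{1-q}\succeq x$ gives
$$L\sum\frac{x^2\,Qx}{1-q}\le\sum\frac{x^3}{(1-q)^{3/2}}. \tag{8}$$

*Convergence.* Take any two solutions with $p(0)\ne0$. Let $\bar q$ be the entrywise maximum of their two vectors $\limsup p$, and let $q$ be the entrywise minimum of their two vectors $\liminf p$. Then $0\preceq q\preceq\bar q\preceq u$. For both solutions, the linear equation for $s$ gives $Qq\preceq\liminf s\preceq\limsup s\preceq Q\bar q$. Applying (P3) to each coordinate, along the solution that attains the extreme value, yields
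$$bA\bar q\succeq\frac{r(Qq)}{1-\bar q}\,\bar q,\qquad bAq\preceq\frac{r(Q\bar q)}{1-q}\,q. \tag{9}$$
Put $x=\bar q-q$. We claim that
$$\sum x^2\Big(\frac{r(Qq)}{1-\bar q}-\frac{r(Q\bar q)}{1-q}\Big)\le0. \tag{10}$$

If $q\succ0$, then Lemma IV.2(1) with $\psi(t)=t^2/(1+t)$ reads $\sum x^2(A\bar q/\bar q-Aq/q)\le0$. Together with (9), this gives (10).

If $q$ has a zero entry, then $q=0$ by (9) and connectivity. In this case $\rho(b\operatorname{diag}(\alpha(Q\bar q))A)\le1$. Otherwise both solutions would eventually dominate a nonzero solution of (1) with $\rho(\operatorname{diag}(c)A)>1$, and $q$ would be positive. Since $R>1$, this spectral bound forces $\bar q\ne0$. By symmetry of $A$, it also gives $b\,\bar q^TA\bar q\le\sum r(Q\bar q)\bar q^2$. With the first inequality in (9), this again proves (10).

Rearranging (10), and using $r\ge1$ and $r(Q\bar q)-r(Qq)\preceq LQx$, we obtain
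$$\sum\frac{x^3}{(1-q)(1-\bar q)}\le L\sum\frac{x^2\,Qx}{1-q}.$$
Wherever $x_j>0$, we have $1-\bar q_j<\sqrt{1-q_j}$. So (8) forces $x=0$, which also rules out the case $q=0$. Both solutions therefore converge to the same EE.

*Local stability.* Suppose that (7) holds at this EE for a nonzero $x\succeq0$. With $t=x/p$, equation (4) turns the left side of (7) into
$$\frac{r(s)\,p\,x}{(1-p)^2}-b(Ax-t\,Ap).$$
Multiply by $x^2/p$, sum, and apply Lemma IV.2(1) with $\psi(t)=t^2$. The result is $\sum x^3/(1-p)^2\le L\sum x^2Qx/(1-p)$. Since $p\succ0$, this contradicts (8). ∎

Without a condition on the slope of $r$, a much smaller window is still guaranteed.

**Theorem IV.5 (Uniqueness for any strategy).** *There is $c=c(\alpha)>0$ such that every network with at most $N$ nodes has at most one EE when $1<R\le1+cN^{-N-2}$.*

*Proof.* Put $V(p)=r(Qp)/(1-p)$. On vectors with entries in $[0,\frac12]$, this map has a sup-norm Lipschitz constant $K\ge1$ that depends only on $\alpha$. Take $c=1/(2K)$. By Lemma IV.1, every EE satisfies
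$$\|p\|_\infty\le m:=\frac{N^{-N-1}}{2K},$$
and so $V(p)\preceq1+1/N$. Also $b>1/\rho(A)\ge1/(N-1)$. Equation (4) now gives $p_j\ge p_k/N$ whenever $j,k$ are neighbors in $A$.

Suppose that $p\ne q$ are EEs. Put $g=\sqrt{pq}$, $\xi=\log(p/q)$ and $D=V(q)-V(p)$. For every set $S$ of nodes, (4) and the symmetry of $A$ give
$$\sum_{j\in S}D_jg_j^2=2b\sum_{j\in S,\,k\notin S}a_{jk}\,g_jg_k\sinh\frac{\xi_j-\xi_k}{2}. \tag{11}$$
In particular, $\sum Dg^2=0$. If $p$ and $q$ were ordered, $D$ would be nonzero and of one sign. Hence $\xi$ takes both signs.

Consider two consecutive distinct values of $\xi$, differing by $\Delta$. Let $S$ be the set where $\xi$ is at least the larger value. Let $i$ and $i'$ maximize $g$ on $S$ and on its complement, respectively. Since $\sum Dg^2=0$, the left side of (11) is at most
$$N\|D\|_\infty\min(g_i^2,g_{i'}^2)\le N\|D\|_\infty\,g_ig_{i'}.$$
A path from $i$ to $i'$ has at most $N-1$ edges, one of which leaves $S$. That edge $\{j,k\}$ satisfies $g_jg_k\ge N^{-(N-2)}g_ig_{i'}$. All terms on the right of (11) are nonnegative, so that side is at least $N^{-(N-1)}g_ig_{i'}\Delta$. Thus $\Delta\le N^N\|D\|_\infty$.

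Summing over consecutive values, and using that $\xi$ takes both signs, gives
$$\|\xi\|_\infty\le N^{N+1}K\|p-q\|_\infty\le N^{N+1}Km\|\xi\|_\infty=\tfrac12\|\xi\|_\infty.$$
This contradicts $p\ne q$. ∎

## V. Bistability in Twin Networks

Our examples consist of two identical halves that barely touch, and each half observes only the other. Infection in one half makes the other cautious enough to stay almost free of disease. The infected half then sees little reason for caution.

Start with a connected graph $B_0$, the *core*. Attach to one of its nodes a path of $\ell\ge1$ new nodes, the *tail*, ending at a node $o$. Call the resulting graph $B$, and let $n$ be its number of nodes. Let $H$ be a connected nonbipartite graph on the same nodes, with row-normalized adjacency matrix $P$. The *twin network* is
$$A=\begin{pmatrix}B&e_oe_o^T\\ e_oe_o^T&B\end{pmatrix},\qquad\hat A=\begin{pmatrix}0&H\\ H&0\end{pmatrix},$$
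where $e_o$ is the unit vector at $o$. Both graphs are connected, they have $2n$ nodes, and $\hat A$ has the same imbalance as $H$. Superscripts $\mathrm I$ and $\mathrm{II}$ denote the two halves.

The next two lemmas concern sequences of such data, with $\alpha$ fixed. Asymptotic notation and the word "eventually" refer to the sequence.

**Lemma V.1 (Bistability criterion).** *Suppose that $n\to\infty$, $0<b\le\frac14$ and $0<\eta=O(n^{-1/3})$. Let $\varphi\in[0,1)^n$ be nonzero, and put $\zeta=(2b)^\ell$. Assume that*

- (a) *$n^{10}\zeta^2\le\eta$ and $b\rho(B)\le1+O(\eta)$;*
- (b) *$(1-\eta)\,b\,(1-\varphi)\,B\varphi\succeq\varphi$;*
- (c) *$M_1=\operatorname{diag}((1-\varphi)^{-2})-bB$ and $M_2=\operatorname{diag}(r(P\varphi))-bB$ both have $\lambda_{\min}\ge\eta$.*

*Then the twin network with rate $b$ has $1<R\le1+O(\eta)$ and is eventually bistable.*

*Proof.* *Decay along the tails.* The *depth* of a node is its distance from the core of its own half. For $x\succeq0$, let $X_i$ be the maximum of $x$ over nodes of depth at least $i$. Each tail node has at most two neighbors. Hence, for $i\ge1$,
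$$x_j\le b(Ax)_j+g_i\ \text{ at all depths}\ge i\quad\Longrightarrow\quad X_i\le2bX_{i-1}+g_i. \tag{12}$$
The same holds on a single half, with $B$ in place of $A$.

By (b), $R\ge b\rho(B)>1$. The unit Perron vector of $A$ therefore satisfies (12) with $g_i=0$, so it is at most $\zeta$ at both copies of $o$. Its Rayleigh quotient gives $\rho(A)\le\rho(B)+2\zeta^2$, and hence $R\le1+O(\eta)$.

By symmetry, the positive SIS equilibrium on $A$ has the form $(u,u)$. By (5), it stays bounded away from $1$, and $\|u\|_\infty=O(\eta n^{1/3})$. By (12), $u_j\le(2b)^i\|u\|_\infty$ at depths at least $i$. By (b), $(\varphi,\varphi)$ is a nonzero subsolution of (1), so $\varphi\preceq u$.

For $i=1,2$, the vector $z=M_i^{-1}e_o$ is nonnegative by (P2) and satisfies $z\preceq bBz+e_o$. So (c) and (12) give
$$\eta\|z\|_2^2\le z^TM_iz=z_o\le\zeta\|z\|_2+2.$$
Since $\zeta\le\sqrt\eta$, it follows that $\|z\|_2\le2/\sqrt\eta$. Thus
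$$\zeta\|M_i^{-1}e_o\|_2\le2n^{-5}. \tag{13}$$
Put $w=b\,u_oM_2^{-1}e_o$. Then $w\succeq0$ and $\|w\|_2=O(\eta n^{-4})$.

*Two equilibria.* Consider the box
$$\varphi\preceq p^{\mathrm I}\preceq u,\qquad0\preceq p^{\mathrm{II}}\preceq\min(u,w),\qquad0\preceq s^{\mathrm I}\preceq\|w\|_\infty,\qquad P\varphi\preceq s^{\mathrm{II}}\preceq1.$$
Eventually the vector field of (2) points weakly inward on every face:

- Where $p_j=u_j$ in either half, this follows from $\alpha\le1$.
- Where $p^{\mathrm I}_j=\varphi_j$, it follows from (b), because $\alpha(\|w\|_\infty)\ge1-\eta$.
- Where $p^{\mathrm{II}}_j=w_j$, it follows from $r(P\varphi)\,w=bBw+b\,u_oe_o$.
- On the remaining faces it is immediate.

By Brouwer's theorem, the box contains an equilibrium $(p,s)$. It is an EE because $\varphi\ne0$. By (c) and $b\rho(B)>1$, we have $(1-\|\varphi\|_\infty)^{-2}\ge1+\eta$. So eventually $\|\varphi\|_\infty\ge\eta/4>\|w\|_\infty$, and exchanging the halves gives a different EE.

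*Stability.* Suppose that (7) holds at $(p,s)$ with $x\succeq0$ and $\|x\|_\infty=1$. Since $u$ is bounded away from $1$, we have $r'(s)/(1-p)\preceq C$ for a constant $C$. Thus (12) applies with $g_i=C(2b)^i$, and $x$ is at most $(1+C\ell)\zeta=O(n\zeta)$ at both copies of $o$. The two halves of (7) imply
$$M_2x^{\mathrm{II}}\preceq b\,x^{\mathrm I}_oe_o+Cw,\qquad M_1x^{\mathrm I}\preceq b\,x^{\mathrm{II}}_oe_o+C\|x^{\mathrm{II}}\|_\infty u.$$
Apply the nonnegative matrices $M_i^{-1}$, whose operator norms are at most $1/\eta$, and use (13). The first inequality gives $\|x^{\mathrm{II}}\|_2=O(n^{-4})$. Since $\|u\|_2=O(\eta n)$, the second then gives $\|x^{\mathrm I}\|_2=O(n^{-3})$. This eventually contradicts $\|x\|_\infty=1$. By Lemma IV.3 and symmetry, both EEs have Hurwitz Jacobians for every $\tau>0$. ∎

When infection levels are small, the criterion can be checked on the Perron vector of the core.

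**Lemma V.2 (Bistability from the Perron vector).** *Fix $\gamma,\theta\in(0,1)$. Suppose that $\lambda_0=\rho(B_0)\to\infty$ and that all other eigenvalues of $B_0$ are at most $(1-\gamma)\lambda_0$. Let $v$ be the Perron vector of $B_0$ with $\|v\|_3=1$. Attach the tail where $v$ is smallest, and extend $v$ by zero. Let $S$ be a nonempty set of core nodes, let $\varepsilon>0$, and put $h=\varepsilon\|v\|_2^2$. Assume that*

- (i) *$n^{11}(4/\lambda_0)^{2\ell}\le\varepsilon$;*
- (ii) *$\varepsilon^2n^{2/3}=o\big(h\min_{j\in S}(Pv)_j\big)$;*
- (iii) *$\sum_{j\in S}v_j^2\,\big[r(\theta h(Pv)_j)-1\big]\ge h/\theta$.*

*Then the twin network is eventually bistable at some $R\le1+O(\varepsilon)$.*

The proof is in the Appendix. The infected half sits near $hv$, and (iii) says that the caution it induces brings the other half below threshold.

## VI. Width of the Uniqueness Window

We use two graph operations. A *ring* of even degree $d$, on more than $d$ cyclically ordered nodes, joins each node to the $d/2$ nearest nodes on either side. To *splice* two disjoint connected graphs, delete from each an edge that lies on a cycle, and match the four endpoints by two edges running between the graphs. Splicing preserves degrees and gives a connected graph. A large ring of degree at least $4$ still contains triangles after splicing.

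**Theorem VI.1 (Transition at a critical slope).** *Fix a strategy $\alpha$ and $\sigma\ge1$, and consider networks with at most $N$ nodes and imbalance at most $\sigma$.*

1) *If $|\alpha'(0)|\Lambda(\sigma)<1$, there is $c=c(\alpha,\sigma)>0$ such that all of them are globally stable for $1<R\le1+cN^{-1/3}$.*

2) *If $\Lambda(\sigma)\,r'\le1$ on $[0,1)$, all of them are globally stable for every $R>1$.*

3) *If $|\alpha'(0)|\Lambda(\sigma)>1$, then for large $N$ one of them is bistable at some $R\le1+N^{-(1-o(1))N}$. Moreover, $W(N,\sigma)=N^{-(1+o(1))N}$.*

*Proof.* Parts 1) and 2) follow from Theorem IV.4, using (5) and the continuity of $r'$ for 1). The lower bound in 3) is Theorem IV.5. It remains to construct the bistable network.

Choose rationals $\kappa\in[1,\sigma]$ and $t>0$ with
$$G:=|\alpha'(0)|\,\frac{t+\kappa t^2}{1+\kappa t^3}>1.$$
Choose $d>0$ such that $d$, $\kappa d$, $d/t$ and $\kappa dt$ are even integers. Take a sufficiently large fixed number of disjoint copies of the complete bipartite graph $K_{d,\kappa d}$. Let $X_0$ be the union of their first sides, and $Y_0$ the union of their second sides. Add a ring of degree $d/t$ on $X_0$ and a ring of degree $\kappa dt$ on $Y_0$. The resulting graph $F$ is connected. The vector equal to $1$ on $X_0$ and $t$ on $Y_0$ is its Perron vector, with eigenvalue $d/t+\kappa dt$.

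Let $B_0=F\otimes J$, where $J$ has order $\lfloor N/\log N\rfloor$. The eigenvalues of $B_0$ are zero and those of $F$ multiplied by this order. So $\lambda_0=N^{1-o(1)}$, and the spectral hypothesis of Lemma V.2 holds with a fixed $\gamma$. The sets $X_0,Y_0$ become sets $X,Y$ of sizes $m$ and $\kappa m$, with $m$ even. The vector $v$ equals $a$ on $X$ and $at$ on $Y$, where $ma^3(1+\kappa t^3)=1$.

Choose $\ell$ so that $n=\lfloor N/2\rfloor$. Then $2\ell=(1-o(1))N$. Form $H$ by splicing the complete bipartite graph between $X$ and $Y$ with a ring of degree $m$ on the tail. All degrees are $m$ or $\kappa m$, so the imbalance is at most $\sigma$. Moreover, $Pv=(1+o(1))at$ on $X$ and $Pv=(1+o(1))a$ on $Y$, uniformly.

Take $S=X\cup Y$ and
$$\varepsilon=n^{11}(4/\lambda_0)^{2\ell}=N^{-(1-o(1))N}.$$
Then (i) holds. Condition (ii) holds because $h\ge\varepsilon$, $a$ is at least of order $n^{-1/3}$, and $\varepsilon n\to0$. Since $h\to0$, the left side of (iii) equals $(1+o(1))\theta Gh$. So (iii) eventually holds for any fixed $\theta<1$ with $\theta^2G>1$, and Lemma V.2 applies. ∎

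Part 3) shows that $\Lambda(\sigma)$ in Theorem IV.4 cannot be replaced by a smaller number, for any $\sigma$. For $\alpha(s)=1/(1+Ls)$ the classification is complete: the window is infinite if $L\le1/\Lambda(\sigma)$, and it is $N^{-(1+o(1))N}$ otherwise. The linear strategy $\alpha(s)=1-s$ falls under part 3) for every $\sigma>1$.

The saturating strategy has $\alpha'(0)=0$. For it we obtain the order of the window in both parameters.

**Theorem VI.2 (Window for the saturating strategy).** *Let $\alpha$ be given by (3), and put $\omega=N^{-1/3}\sigma^{-1/(3(\nu-1))}$. There are positive constants $c,C,N_0$, depending only on $\mu$ and $\nu$, such that the following hold for $N\ge N_0$ and $1\le\sigma\le N$.*

1) *Every network with at most $N$ nodes and imbalance at most $\sigma$ is globally stable for $1<R\le1+c\omega$.*

2) *Some such network is bistable at some $R\le1+C\omega$.*

*In particular, $W(N,1)=\Theta(N^{-1/3})$ and $W(N,N)=\Theta(N^{-\nu/(3(\nu-1))})$.*

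*Proof.* 1) On $[0,\frac12]$ we have $r'(s)\le C_1s^{\nu-1}$. If $c\le\frac12$, then (5) gives $\|u\|_\infty\le c\,\sigma^{-1/(3(\nu-1))}\le\frac12$. Since $\Lambda(\sigma)\le\sigma^{1/3}$, we get $L\Lambda(\sigma)\le C_1c^{\nu-1}$. For small $c$, Theorem IV.4 applies.

2) It suffices to obtain bistability at $R\le1+O(\omega)$ along every sequence $(N,\sigma)$ with $N\to\infty$ and with $\sigma$ either bounded or tending to infinity. Indeed, a sequence on which every constant $C$ eventually fails would have a subsequence of one of these types.

*Case 1: $\sigma$ bounded.* We construct a network of imbalance $1$ that is bistable at $R\le1+O(N^{-1/3})$. Since $\nu>1$, we have $(1-s)r(s)\to\infty$ as $s\to1$. We may therefore fix $p_0\in(0,1)$ and $a_1,a_2$ with
$$\frac1{1-p_0}<a_1<a_2<\min\{r(p_0),(1-p_0)^{-2}\}.$$
Fix an odd $m\ge5$ so large that $r\big(\frac{m-2}{m-1}p_0\big)>a_2$ and some integer $K$ satisfies
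$$\frac m{a_2}+2\le K\le\frac m{a_1}-a_1-2.$$

Let $k$ be the largest even integer with $2(k^3+m+8)\le N$. The core consists of a ring of degree $k^2-Kk$ on $k^3$ *bulk* nodes, together with $m$ *hubs*, each adjacent to exactly the bulk nodes. Attach a tail with $\ell=8$. Form $H$ by splicing the complete graph on the hubs with a ring of degree $m-1$ on all other nodes. Then $H$ is regular.

Put $b=k^{-2}$ and $\eta=1/k$. Let $\varphi$ equal $p_0$ on the hubs, $a_1p_0/k$ on the bulk, and $0$ on the tail. For a core vector $y$ equal to $1$ on the hubs and $a/k$ on the bulk,
$$\frac{bB_0y}{y}=a\ \text{ on the hubs},\qquad\frac{bB_0y}{y}=1+\frac{m/a-K}{k}\ \text{ on the bulk}. \tag{14}$$
The tail edges contribute a matrix of norm at most $2/k^2$ to $bB$. We now check the hypotheses of Lemma V.1 for large $k$.

For (a), we have $n^{10}\zeta^2=O(k^{-2})$. Also, (14) with $a=1$ and (P2) give $b\rho(B)\le1+m/k+2/k^2$.

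For (b), use (14) with $a=a_1$. On the hubs, $(1-1/k)(1-p_0)a_1\ge1$. On the bulk,
$$\Big(1-\frac1k\Big)\Big(1-\frac{a_1p_0}{k}\Big)\Big(1+\frac{a_1+2}{k}\Big)\ge1.$$
On the tail, (b) is trivial.

For (c), note that $P\varphi\ge\frac{m-2}{m-1}p_0$ on the hubs. So the diagonals of $M_1$ and $M_2$ exceed $a_2$ by a fixed amount on the hubs, and they are at least $1$ elsewhere. Without the tail edges, (14) with $a=a_2$ and (P2) give $\lambda_{\min}\ge2/k$. With them, $\lambda_{\min}\ge2/k-2/k^2\ge\eta$.

Lemma V.1 now gives bistability at $R\le1+O(1/k)=1+O(N^{-1/3})$.

*Case 2: $\sigma\to\infty$.* Let $k\ge4$ be a power of $2$. Let $Z$ be the symmetric $0$–$1$ matrix indexed by $\mathbb F_k^2$, with $Z_{xy}=1$ exactly when $x_2+y_2=x_1y_1$. This is an affine version of the polarity graph [16]. Its row sums are $k$, and counting solutions gives $Z^2=kI+J\otimes J-I\otimes J$. Its eigenvalues orthogonal to the constants therefore have modulus at most $\sqrt k$.

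It follows that $Z\otimes(J-I)$, with $J$ of order $k$, is a simple $(k^2-k)$-regular graph on $k^3$ nodes whose other eigenvalues have modulus at most $k^{3/2}$. Add an *apex* adjacent to all these nodes, and call the result $\Gamma_k$. On vectors that are constant off the apex, $\Gamma_k$ has eigenvalues $k^2$ and $-k$. Its Perron vector is $1$ at the apex and $1/k$ elsewhere, and all its other eigenvalues have modulus at most $k^2/2$.

Now let $k$ be the largest power of $2$ with $k^3\le\sigma/512$. Let $k'$ be the largest power of $2$ with $(kk')^3\le N/8$. Then $k\to\infty$ and $k'\ge4$. Take $B_0=\Gamma_k\otimes\Gamma_{k'}$. Its largest eigenvalue $\lambda_0=(kk')^2$ is simple and has a positive eigenvector, so $B_0$ is connected. The spectral hypothesis of Lemma V.2 holds with $\gamma=\frac12$. The vector $v$ is $4^{-1/3}$ times the tensor product of the two Perron vectors, and
$$\|v\|_2^2=4^{-2/3}(1+k)(1+k')=\Theta(N^{1/3}).$$

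Call the node (apex, apex) the *hub*, and let $S$ consist of the $k^3$ nodes (non-apex, apex). In $H$, join each node of $S$ to the hub only. Arrange all remaining nodes in a path starting from the hub, and add one edge to form a triangle at its far end. The maximum degree is $k^3+1\le\sigma$, which bounds the imbalance. On $S$ we have $v_j=4^{-1/3}/k$ and $(Pv)_j=4^{-1/3}$.

Take $\theta=\frac12$. By (3), for $0<h<1$ the left side of (iii) is at least $c_1kh^\nu$, where $c_1=c_1(\mu,\nu)>0$. So (iii) holds with $h=(2/(c_1k))^{1/(\nu-1)}$, which tends to $0$. This choice gives $\varepsilon=h/\|v\|_2^2=\Theta(\omega)$.

Since $\varepsilon\ge N^{-O(1)}$ and $\lambda_0=\Theta(N^{2/3})$, condition (i) holds for a fixed $\ell=\ell(\nu)$. Eventually $2n\le8(kk')^3\le N$. Finally, $\varepsilon^2n^{2/3}=O(h^2)=o(h)$, which is (ii). Lemma V.2 completes the proof. ∎

## VII. Discussion

The bifurcation theorem of [5] extends to global stability on a window of order $N^{-1/3}$ when $|\alpha'(0)|\Lambda(\sigma)<1$, and the saturating strategy shows that this order cannot be improved in general. Above the critical slope, even uniqueness can be guaranteed only on a window of size $N^{-(1+o(1))N}$. Infection levels in that regime are minute, so the result limits what can be proved about the deterministic model and is not a prediction for real populations.

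Irregular contact is essential to the factor $N^{-1/3}$. On a regular contact graph, all entries of $u$ equal $1-1/R$. For the saturating strategy and fixed $\sigma$, Theorem IV.4 then gives a window independent of $N$. On an irregular graph, a few populations can be heavily infected while $R$ is close to $1$. The further factor $\sigma^{-1/(3(\nu-1))}$ arises when many populations watch the same hub.

We have not determined the leading constants in Theorem VI.2, or the window for general strategies with $|\alpha'(0)|\Lambda(\sigma)=1$. Theorem IV.5 gives uniqueness only, and we do not claim global stability throughout its range. Directed contact graphs need a different argument, because Lemmas IV.1 and IV.2(1) use the symmetry of $A$.

## Appendix

### Proof of Lemma V.2

Since $1\le\|v\|_2^2\le n^{1/3}$, we have $\varepsilon\le h\le\varepsilon n^{1/3}$. As $Pv\preceq1$, condition (ii) then gives $\varepsilon n^{1/3}\to0$. Also $n>\lambda_0\to\infty$.

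*Effect of the tail.* Write $B=(B_0\oplus0)+T$, where $T$ contains the tail edges. Then $\|T\|_2\le2$, and $\|Tv\|_2$ equals the least entry $v_{\min}$ of $v$ on the core. Let $\lambda=\rho(B)\ge\lambda_0$, and scale the Perron vector of $B$ as $v+y$ with $y\perp v$. Then
$$(\gamma\lambda_0-2)\|y\|_2^2\le y^T(\lambda I-B)y=y^TTv\le v_{\min}\|y\|_2,$$
so $\|y\|_2=o(v_{\min})$. Let $\tilde v$ be the Perron vector of $B$ with $\|\tilde v\|_3=1$. We conclude that $\tilde v_j=(1+o(1))v_j$ uniformly on the core, and that $\tilde h:=\varepsilon\|\tilde v\|_2^2=(1+o(1))h$.

Put $b'=(1+\varepsilon)/\lambda$. The second eigenvalue of $B$ is at most $(1-\gamma)\lambda_0+2$. So eventually the eigenvalues of $I-b'B$ on $\tilde v^\perp$ are at least $\gamma/2$.

*The infected half.* Let $\varphi$ be the positive SIS equilibrium on $B$ with rate $b'$. Then $(I-b'B)\varphi=-g$, where $g=\varphi^2/(1-\varphi)$. By (5), $\|\varphi\|_3\le\varepsilon n^{1/3}\to0$.

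Write $\varphi=a\tilde v+y$, now with $y\perp\tilde v$, and note that $a>0$. Projecting the equation onto $\tilde v^\perp$ gives
$$\|y\|_2\le\frac2\gamma\|g\|_2=O(\|\varphi\|_3^2)=O(\varepsilon^2n^{2/3}).$$
Since $\|y\|_3\le\|y\|_2=o(\|\varphi\|_3)$, we have $a=(1+o(1))\|\varphi\|_3$. Projecting onto $\tilde v$ and applying Hölder's inequality gives
$$\tilde h\,a=\sum\tilde vg\le(1+o(1))\|\varphi\|_3^2=(1+o(1))a^2.$$
Hence $a\ge(1-o(1))h$. By (ii), eventually
$$(P\varphi)_j\ge a(P\tilde v)_j-\|y\|_2\ge\theta h(Pv)_j\qquad(j\in S). \tag{15}$$
Moreover,
$$\sum\tilde v^2\varphi\ge a-\|y\|_3\ge(1-o(1))h. \tag{16}$$

*The two matrices.* Put $f_1=2\varphi$. Let $f_2$ equal $r(\theta hPv)-1$ on $S$ and $0$ elsewhere. Then $(1-\varphi)^{-2}\succeq1+f_1$, and $r(P\varphi)\succeq1+f_2$ by (15). Each $f\in\{f_1,f_2\}$ is nonnegative and has $\|f\|_\infty\to0$. By (16) and (iii), there is a fixed $c\in(0,1)$ such that eventually $\sum f\tilde v^2\ge(1+c)^2\tilde h$ for both choices of $f$.

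Decompose an arbitrary vector as $z=t\tilde v+x$, with $t\in\mathbb R$ and $x\perp\tilde v$. Entrywise, $z^2\succeq t^2\tilde v^2/(1+c)-x^2/c$. Therefore, eventually,
$$z^T\big(I+\operatorname{diag}(f)-b'B\big)z\ge c\,\tilde h\,t^2+\Big(\frac\gamma2-\frac{\|f\|_\infty}{c}\Big)\|x\|_2^2\ge c\,\varepsilon\|z\|_2^2.$$

Finally, put $\eta=c\varepsilon/4$ and $b=b'/(1-\eta)$. Then $\eta=o(n^{-1/3})$, and hypothesis (b) of Lemma V.1 holds with equality. Eventually $(b-b')\lambda\le3\eta$, which gives hypothesis (c) and $b\rho(B)=1+O(\eta)$. Also $b\le2/\lambda_0\le\frac14$, so (i) gives $n^{10}\zeta^2\le\varepsilon/n\le\eta$. Lemma V.1 now applies. ∎

## References

[1] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, pp. 221–236, 1976.

[2] Y. Wang, S. Gracy, C. A. Uribe, H. Ishii, and K. H. Johansson, "A state feedback controller for mitigation of continuous-time networked SIS epidemics," arXiv:2210.04169, 2022.

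[3] K. Paarporn, C. Eksin, J. S. Weitz, and J. S. Shamma, "Networked SIS epidemics with awareness," arXiv:1607.02502, 2016.

[4] M. Ordorica Arango, A. Bizyaeva, S. A. Levin, and N. E. Leonard, "Opinion-driven risk perception and reaction in SIS epidemics," arXiv:2410.12993, 2024.

[5] A. Bizyaeva, M. Ordorica Arango, Y. Zhou, S. Levin, and N. E. Leonard, "Active risk aversion in SIS epidemics on networks," in *Proc. Amer. Control Conf.*, pp. 4428–4433, 2024; arXiv:2311.02204.

[6] Y. Zhou, S. A. Levin, and N. E. Leonard, "Active control and sustained oscillations in actSIS epidemic dynamics," *IFAC-PapersOnLine*, vol. 53, no. 5, pp. 807–812, 2020.

[7] G. A. Enciso, H. L. Smith, and E. D. Sontag, "Nonmonotone systems decomposable into monotone systems with negative feedback," *J. Differential Equations*, vol. 224, pp. 205–227, 2006.

[8] H. Brezis and L. Oswald, "Remarks on sublinear elliptic equations," *Nonlinear Anal.*, vol. 10, pp. 55–64, 1986.

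[9] P. Van Mieghem, "Epidemic phase transition of the SIS type in networks," *Europhys. Lett.*, vol. 97, 48004, 2012.

[10] A. V. Goltsev, S. N. Dorogovtsev, J. G. Oliveira, and J. F. F. Mendes, "Localization and spreading of diseases in complex networks," *Phys. Rev. Lett.*, vol. 109, 128702, 2012.

[11] Z. Stanić, "Graphs with small spectral gap," *Electron. J. Linear Algebra*, vol. 26, pp. 417–432, 2013.

[12] L. Liu, M. Tait, and Y. Wang, "Connected graphs with minimum adjacency spectral gap," arXiv:2609.37774, 2026.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[14] W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: methods for the study of asymptotic behavior," *Comm. Pure Appl. Math.*, vol. 38, pp. 733–753, 1985.

[15] H. L. Smith, *Monotone Dynamical Systems*. Amer. Math. Soc., 1995.

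[16] P. Erdős, A. Rényi, and V. T. Sós, "On a problem of graph theory," *Studia Sci. Math. Hungar.*, vol. 1, pp. 215–235, 1966.
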